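# Provable Limits of Maximum Entropy Manifold Exploration via Distance Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy manifold exploration fine-tunes a diffusion model towards the uniform law on its own support, which stands in for the data manifold. We determine this support in the setting where the problem is known to be well posed, an ODE sampler started from a truncated Gaussian, and we grant the model the exact score. The support approximates the *flow hull* of the data: the set of points that stay bounded under gradient ascent of the squared distance to the data. Our estimate is non-asymptotic and does not involve the ambient dimension. We then study the maximum entropy law as the terminal noise vanishes, for large enough truncation radii. On a closed $m$-manifold of reach $\tau$, it never converges to a law on the manifold. Its mean distance to the manifold has limit superior at least $\tau/(m+2)$, and this constant is sharp. On a finite data set, it converges to a law on the flow complex of computational geometry. If the points are nearly equidistant, as independent high-dimensional points are, this law collapses onto their mean.

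## 1. Introduction

De Santi et al. (2025) propose to explore a design space by maximizing entropy over the support $\Omega_{pre}$ of a pre-trained diffusion model. They show that $\Omega_{pre}$ is compact when the score is Lipschitz, the sampler is an ODE and the initial Gaussian is truncated. Their algorithm S-MEME is then shown to converge to the uniform law on $\Omega_{pre}$. This law is useful for discovery if $\Omega_{pre}$ resembles the data manifold, which is how they interpret it.

There is much evidence that *typical samples* of a diffusion model lie near the data manifold. A uniform law, however, ignores how unlikely a point of the support was. This raises a question about the objective itself:

> *When the score is exact and the terminal noise is small, what is $\Omega_{pre}$, and where is its volume?*

**Our approach.** We run the sampler from data to noise and ask which points receive a bounded latent code (Section 3). We compare this dynamics with a nonsmooth flow that depends only on the support of the data, and thereby identify $\Omega_{pre}$ (Section 4). For manifolds, a linking argument and a volume comparison show that the volume of $\Omega_{pre}$ escapes from the data (Section 5). For finite data, the nonsmooth flow is piecewise affine. This gives a limit law and an exact binomial identity that forces collapse (Section 6).

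**Our contributions.**

- A two-sided, dimension-free description of $\Omega_{pre}$ for every compactly supported data law (Theorem 4.1).
- A sharp inconsistency theorem for every closed data manifold (Theorem 5.2).
- A limit theorem for every finite data set (Theorem 6.1), and a proof that entropy maximization removes almost all the variance of nearly equidistant data (Theorem 6.3).

## 2. Background and Notation

**General notation.** We write $\mathbb B(a,r)$ for the closed ball in $\mathbb R^d$ and set $\mathbb B(r)=\mathbb B(0,r)$. Lebesgue measure is $|\cdot|$, and $k$-dimensional Hausdorff measure is $\mathrm{vol}_k$. The data law $\mu$ has compact support $K\subset\mathbb B(D)$ of diameter $\delta>0$. Let $\rho(x)=\operatorname{dist}(x,K)$, and let $\Pi(x)$ be the set of points of $K$ nearest to $x$. Put
$$N(r)=-\log\inf_{a\in K}\mu(\mathbb B(a,r)).$$

**Probability flow.** Let $p_s=\mu*\mathcal N(0,s^2I)$. The posterior at $x$ is proportional to $e^{-|x-a|^2/2s^2}\mu(da)$. Its mean is the denoiser $\hat a_s(x)$, and its covariance is $s^2\nabla\hat a_s(x)$. The probability flow ODE is
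$$s\,\frac{dx}{ds}=x-\hat a_s(x).\tag{1}$$
Its flow $F_{\sigma,s}$ from level $\sigma$ to level $s$ is a diffeomorphism of $\mathbb R^d$ that carries $p_\sigma$ to $p_s$. Variance-preserving models reduce to (1) by rescaling space and time.

**Distance flow.** For a finite convex function $\phi$, the inclusion $\dot y\in y-\partial\phi(y)$ has a unique locally Lipschitz forward solution from every point (Brézis, 1973, Chapter III). The choice $\phi(y)=\max_{a\in K}(\langle a,y\rangle-|a|^2/2)$ gives
$$\dot y_t=y_t-\xi_t,\qquad \xi_t\in\operatorname{conv}\Pi(y_t).\tag{2}$$
We denote this flow by $\Phi_t$ and call $\xi_t$ the *driver*. It is gradient ascent on $\rho^2/2$, a time change of the flow of Lieutier (2004). Its fixed points are the *critical points* $c\in\operatorname{conv}\Pi(c)$, which include $K$.

## 3. Problem Setting: The Explored Set at Small Noise

Fix an initial noise level $S\ge D$. The sampler starts from $\mathcal N(0,S^2I)$ truncated to $\mathbb B(RS)$ and follows (1) down to a level $\sigma>0$. The exact score is Lipschitz on this range, so the compactness result of De Santi et al. (2025, Section 3) applies. Their set $\Omega_{pre}$ and their optimal law are as follows.

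> **Explored set and maximum entropy law**
> $$\Omega_{\sigma,R}=\{x:|F_{\sigma,S}(x)|\le RS\},\qquad P_{\sigma,R}=\operatorname{Unif}(\Omega_{\sigma,R}).$$

Note that $F_{\sigma,s}(\Omega_{\sigma,R})=\Omega_{s,R}$. A truncation that keeps half of the Gaussian mass has $R\ge\sqrt{d-1}$. Lower bounds on $R$ that do not grow with $d$ are therefore mild.

**Definition 3.1 (Flow hull).** The flow hull $\mathcal C$ of $K$ is the set of $x$ whose orbit $(\Phi_t(x))_{t\ge0}$ is bounded.

The following facts are proved in Appendix A.

**Proposition 3.2.**

1. Let $u=\sigma/s=e^{-t}\le1$, and let $T$ be $F_{\sigma,s}$ or $\Phi_t$. Then $T$ is $1/u$-Lipschitz and $x\in uT(x)+(1-u)\operatorname{conv}K$. In particular,
$$\Omega_{\sigma,R}+\mathbb B(\eta\sigma)\subset\Omega_{\sigma,R+\eta},\qquad \Omega_{\sigma,R}\subset\mathbb B(D+R\sigma).\tag{3}$$
2. The limit $V(x)=\lim_{t\to\infty}e^{-t}\Phi_t(x)$ exists and is 1-Lipschitz, and $\Phi_t(x)\in e^tV(x)+\operatorname{conv}K$. Hence $\mathcal C=\{V=0\}$ is compact and $K\subset\mathcal C\subset\operatorname{conv}K$.

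## 4. A Geometric Principle for the Explored Set

The latent code $F_{\sigma,S}(x)/S$ is approximately $V(x)/\sigma$. Appendix A makes this precise and proves the results of this section.

> **Theorem 4.1 (Explored set = thickened flow hull).** Let $\sigma\le\min(S,\delta)$ and $R>0$. Put
> $$L=1+N\Big(\frac{\sigma^2}{(R+2)\sigma+2D}\Big),\qquad \Delta=2+\sqrt{2L\log(\delta/\sigma)}.$$
> Then
> $$\{|V|\le(R-\Delta)\sigma\}\subset\Omega_{\sigma,R}\subset\{|V|\le(R+\Delta)\sigma\}.$$

In particular, the explored set contains the entire flow hull once $R\ge\Delta$. For the empirical law of $n$ points we have $L\le1+\log n$. With $n=10^9$ and $\delta/\sigma=10^5$ this gives $\Delta<25$, whereas a latent space of dimension $4\times64\times64$ calls for $R\approx128$.

**Corollary 4.2.** Suppose that $N(r)\le m\log(1/r)+O(1)$ as $r\to0$, for some $m>0$. Let $R_\sigma\ge3\sqrt m\log(1/\sigma)$ and $\sigma R_\sigma\to0$. Then $\Omega_{\sigma,R_\sigma}\to\mathcal C$ in Hausdorff distance. If $|\mathcal C|>0$, then $P_{\sigma,R_\sigma}\to\operatorname{Unif}(\mathcal C)$ in total variation.

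**Remark 4.3 (Learned scores).** Replace $\hat a_s$ by a Lipschitz denoiser $\tilde a_s$, and let $\mathcal E=\int_\sigma^S\|\tilde a_s-\hat a_s\|_\infty s^{-2}ds$. The resulting support lies between $\Omega_{\sigma,R-\mathcal E}$ and $\Omega_{\sigma,R+\mathcal E}$, so Theorem 4.1 locates it as well.

When $|\mathcal C|=0$, convergence of sets does not tell us where the volume is. The next two sections locate the volume, with $R$ held fixed.

## 5. Provable Escape from Closed Manifolds

**Assumption 5.1 (Manifold hypothesis).** The support $K=\mathcal M$ is a smooth compact submanifold without boundary, of dimension $1\le m<d$. The law $\mu$ has a continuous positive density on $\mathcal M$.

Let $\tau$ be the reach of $\mathcal M$, the largest number such that all points with $\rho<\tau$ have a unique nearest point.

> **Theorem 5.2 (Sharp inconsistency).** Under Assumption 5.1 there is $R_0$, depending only on $N$, $\tau$, $\delta$ and $D$, such that the following hold for every $R\ge R_0$.
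>
> (a) There is $c>0$ with $|\Omega_{\sigma,R}|\ge c\,\sigma^{d-m-1}$ for all small $\sigma$.
>
> (b) For every bounded nonincreasing $C^1$ function $g$,
> $$\liminf_{\sigma\to0}\ \mathbb E_{P_{\sigma,R}}\,g(\rho)\le(m+1)\int_0^1g(\tau r)(1-r)^m\,dr.$$
>
> (c) If $\mu$ is uniform on a round $m$-sphere centered at the origin, then the limit in (b) exists and equality holds for every $g$.

The proof is in Appendix B. By (a), a tube of width $O(\sigma)$ around $\mathcal M$, which is where $p_\sigma$ lives, has $P_{\sigma,R}$-mass $O(\sigma)$. Part (b) shows that the escape is macroscopic. Approximating indicators and $-\min(\cdot,\tau)$ by $C^1$ functions gives, for $r<\tau$,
$$\liminf_{\sigma\to0}P_{\sigma,R}(\rho\le r)\le1-(1-r/\tau)^{m+1},\qquad \limsup_{\sigma\to0}\mathbb E_{P_{\sigma,R}}\,\rho\ge\frac{\tau}{m+2}.$$
Thus $P_{\sigma,R}$ does not converge to the uniform law on $\mathcal M$. If it converges at all, its limit gives $\mathcal M$ mass zero.

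## 6. Convergence and Collapse on Finite Data

We now let $K$ be finite, with $n\ge2$ points. The exact score is then the minimizer of the empirical denoising loss. The flow hull consists of the points that flow into a critical point, so it is the underlying set of the *flow complex* of Giesen and John (2008).

> **Theorem 6.1 (Limit law).** The hull $\mathcal C$ is a finite union of polytopes. Every $R>0$ outside a countable set, which we call a *regular* radius, has the following properties.
>
> (a) For some integer $k=k(R)$, the quantity $\sigma^{k-d}|\Omega_{\sigma,R}|$ has a finite positive limit as $\sigma\to0$.
>
> (b) $P_{\sigma,R}$ converges weakly to a law $P_R$ on $\mathcal C$ that has a density with respect to $\mathrm{vol}_k$.
>
> (c) If $R$ is large enough, then $k=\dim\mathcal C$, and the density is bounded above and below by positive constants. If moreover $k=d$, the density is constant.

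The proof is in Appendix C. For large $R$, only the cells of highest dimension are explored. The volume of a high-dimensional simplex sits near its center, which suggests a collapse. A flow complex can be far more complicated than a simplex, especially when $n\gg d$, but the following assumption is enough.

**Assumption 6.2 (Nearly equidistant data).** The law $\mu$ is uniform on $K$, with mean $\bar a$, and $|a-b|^2\ge(1-\kappa)\delta^2$ for all distinct $a,b\in K$.

> **Theorem 6.3 (Collapse to the mean).** Under Assumption 6.2, for every regular $R\ge5+2\log n$,
> $$\mathbb E_{X\sim P_R}|X-\bar a|^2\le\Big(8\kappa+\frac3n\Big)\delta^2.$$

The data have variance at least $\frac12(1-\kappa)(1-1/n)\delta^2$. For small $\kappa$, maximizing entropy therefore multiplies the variance by $O(\kappa+1/n)$. For $n$ independent standard Gaussian points with $\log n=o(d)$, chi-square concentration gives $\kappa=O(\sqrt{\log n/d})$ with high probability. The variance ratio then tends to zero as $n,d\to\infty$.

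The proof, in Appendix D, rests on an exact law. Start the distance flow from $X\sim P_{\sigma,R}$ and count the nearest data points at time $t$. For $j<\min(n,\lfloor1/(2\kappa)\rfloor)$, the count equals $j+1$ with limiting probability
$$\binom kj(1-e^{-t})^je^{-(k-j)t}.$$
The geometry of the data enters this law only through $k$.

## 7. Illustrative Examples

**(1) Regular simplex.** Let $K$ be the vertices of a regular simplex in $\mathbb R^{n-1}$. Step 2 of Appendix D shows that $\mathcal C=\operatorname{conv}K$, so $P_R$ is uniform on the simplex for large $R$. Its variance is that of the data divided by $n+1$. The order $1/n$ in Theorem 6.3 is thus attained.

**(2) Translates of a signal.** Suppose that $K$ lies on a sphere about the origin and that $\mathbb B(r)\subset\operatorname{conv}K$. Nearest points to $y$ maximize $\langle a,y\rangle$, so (2) gives $\frac12\frac d{dt}|y|^2\le|y|(|y|-r)$. Hence $\mathbb B(r)\subset\mathcal C$.

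For even $d$ this applies to the closed curve $(\cos j\vartheta,\sin j\vartheta)_{1\le j\le d/2}$, which consists of the translates of a band-limited signal. The data manifold has dimension one, yet the limit law in Corollary 4.2 has a density on $\mathbb R^d$.

## 8. Related Work

**Support recovery and uniform sampling.** Pidstrigach (2022) and Alieva et al. (2026) prove that stochastic samplers reach the data manifold almost surely. For ODE samplers, Wan et al. (2025), Baptista et al. (2025) and Liu and Zuazua (2025) study convergence to the data. To our knowledge, the only general description valid for all seeds was attraction to the convex hull. Theorem 4.1 replaces the convex hull by the flow hull and adds a matching inner bound. Li et al. (2025) obtain the uniform law on $\mathcal M$ by raising $p_\sigma$ to the power $\sigma^\alpha$ with $0<\alpha<2$. Theorem 5.2 shows that maximizing entropy over the support has a different outcome.

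**Off-support geometry.** Invertible generators cannot change topology (see Cornish et al., 2020). Theorem 5.2 turns this obstruction into a sharp statement about volume. Ashiq et al. (2026) show, under a two-mode dominance assumption, that ODE trajectories can stall on the segment between two modes. Zhao et al. (2026) derive large deviations for individual denoising steps, in which the alpha complex appears. They also note the uniqueness of the representation that we use in Step 2 of Appendix D. These works concern the sampler's own outputs, whereas we study the uniform law on its support.

**Distance flows and volume comparison.** The flow (2) and the flow complex come from Lieutier (2004) and Giesen and John (2008). On bounded time intervals, the emergence of such flows from Gaussian smoothing is known for the Burgers and Hamilton–Jacobi equations (Bogaevsky, 2004; Khanin and Sobolevski, 2016). We need quantitative estimates over times of order $\log(1/\sigma)$. Lipschitz bounds for heat-flow maps through the Hessian of $\log p_s$ go back to Kim and Milman (2012). Appendix B borrows the comparison of normal Jacobians from Heintze and Karcher (1978), and Appendix D is modeled on Steiner's formula.

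## 9. Conclusion

With an exact score, the set explored by maximum entropy manifold exploration is a thickening of the flow hull. Its uniform law escapes from every closed manifold and collapses on nearly equidistant data. These are properties of the objective, so a better optimizer cannot remove them.

Our results concern the optimum for a continuous-time ODE sampler truncated to a ball. They do not describe a few steps of fine-tuning, and the limit theorems send $\sigma\to0$ with the data fixed. We have not proved that $P_{\sigma,R}$ converges for a general manifold, which is why Theorem 5.2(b) has a limit inferior.

## A. Proofs for Sections 3 and 4

**Proof of Proposition 3.2.** In the time $t=\log(s/\sigma)$, both flows satisfy $\frac d{dt}(e^{-t}y_t)=-e^{-t}\xi_t$. Here $\xi_t\in\operatorname{conv}K$ is a value at $y_t$ of a monotone map, either $\hat a_s$ or $\partial\phi$. Monotonicity makes $e^{-t}|y_t-y_t'|$ nonincreasing for any two solutions, and integration gives the rest of part 1. For the distance flow, letting $t\to\infty$ gives
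$$x-V(x)=\int_0^\infty e^{-t}\xi_t\,dt\in\operatorname{conv}K.\tag{4}$$
Apply (4) at $\Phi_t(x)$ and use $V\circ\Phi_t=e^tV$ to obtain part 2. ∎

**Proof of Theorem 4.1.** Define
$$U(a)=\frac{|x-a|^2-\rho(x)^2}{2s^2},\qquad \ell_s(x)=-\log\int e^{-U}d\mu.$$
With $\mathbb E$ denoting the posterior expectation at $x$, Jensen's inequality gives
$$\mathbb EU\le\log\mathbb Ee^U=\ell_s(x).\tag{5}$$
For $a\in K$ and $b\in\Pi(y)$,
$$2\langle a-b,x-y\rangle=(|x-b|^2-|x-a|^2)+(|y-a|^2-|y-b|^2)\ge-2s^2U(a).$$
Averaging over $a$ and $b$ gives $\langle\hat a_s(x)-\xi,x-y\rangle\ge-s^2\ell_s(x)$ for all $\xi\in\operatorname{conv}\Pi(y)$.

Now put $x_s=F_{\sigma,s}(x)$, $y_s=\Phi_{\log(s/\sigma)}(x)$ and $w_s=(x_s-y_s)/s$. Then $w_\sigma=0$ and $dw_s/ds=-(\hat a_s(x_s)-\xi)/s^2$, where $\xi$ is the driver at $y_s$. Hence
$$\frac d{ds}|w_s|^2\le\frac{2\ell_s(x_s)}s,\qquad\Big|\frac{dw_s}{ds}\Big|\le\frac\delta{s^2}.\tag{6}$$
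Consider the condition
$$|x_s|\le(R+1)s+D.\tag{7}$$
Under (7) we have $\rho(x_s)\le(R+1)s+2D$. So $U\le1$ on the ball of radius $r(s)=s^2/((R+2)s+2D)$ around a nearest point of $x_s$. Since $r(s)$ increases with $s$, this gives $\ell_s(x_s)\le L$.

Use the first bound in (6) for $s\le\delta$ and the second for $s\ge\delta$. As long as (7) holds, we get $|w_s|\le\Delta-1$, and Proposition 3.2 yields
$$\Big|\frac{x_s}s-\frac{V(x)}\sigma\Big|\le\Delta-1+\frac Ds.\tag{8}$$
If $x\in\Omega_{\sigma,R}$, then (7) holds on $[\sigma,S]$ by (3), and (8) at $s=S$ gives the outer inclusion.

If $|V(x)|\le(R-\Delta)\sigma$, then (7) holds at $s=\sigma$ by (4), and (8) improves it to $|x_s|\le(R-1)s+D$. By continuity it holds up to $S$, where $|x_S|\le RS$. ∎

**Proof of Corollary 4.2.** Here $\Delta\le(2\sqrt m+o(1))\log(1/\sigma)$. For small $\sigma$ we therefore have $\mathcal C\subset\Omega_{\sigma,R_\sigma}\subset\{|V|\le2\sigma R_\sigma\}$. The compact sets $\{|V|\le\varepsilon\}$ decrease to $\mathcal C$ as $\varepsilon\to0$. ∎

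**Proof of Remark 4.3.** If $\tilde x_s$ follows the learned ODE, monotonicity of $\hat a_s$ gives $\frac d{ds}(|\tilde x_s-x_s|/s)\le\|\tilde a_s-\hat a_s\|_\infty/s^2$. Integrate from $\sigma$ to $S$. ∎

## B. Proof for Section 5

**Proof outline.** The explored set is a topological ball that contains $\mathcal M$, so it meets every small sphere linking $\mathcal M$. This gives (a). If its volume stayed too close to $\mathcal M$, the flow would shrink that volume faster than (a) allows. This gives (b).

Write points with $\rho<\tau$ as $x=p+\rho v$, where $p\in\mathcal M$ and $v$ is a unit normal at $p$. Federer (1959, Theorem 4.18) gives $|\langle a-p,v\rangle|\le|a-p|^2/(2\tau)$ for $a\in\mathcal M$. Therefore
$$(1-\rho/\tau)|a-p|^2\le|x-a|^2-\rho^2\le(1+\rho/\tau)|a-p|^2.\tag{9}$$

**Step 1: the manifold has bounded latent codes.** Since $N(r)=O(\log(1/r))$, we can choose $s_0\le\min(D,\delta)$ with $\int_0^{s_0}(3+4N(s))\,ds\le\tau$. At the level $s_0$, the quantity $\Delta$ is $O(\sqrt{\log R})$ as $R\to\infty$. So Theorem 4.1 gives $R_1$ with $\mathcal M\subset\Omega_{s_0,R_1}$. Put $R_0=R_1+1$.

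For $\rho\le\tau/2$, (5) and (9) give
$$\mathbb E|a-p|^2\le4s^2\ell_s(x)\le s^2(3+4N(s)).$$
Along (1), wherever $0<\rho\le\tau/2$, it follows that
$$\frac d{ds}\frac{\rho(x_s)}s=-\frac{\mathbb E\langle a-p,v\rangle}{s^2}\le\frac{3+4N(s)}{2\tau}.$$
A trajectory that starts on $\mathcal M$ at a level $\sigma\le s_0$ thus has $\rho(x_s)\le s/2\le\tau/6$ up to $s_0$. By (3), $\mathcal M\subset\Omega':=\Omega_{\sigma,R_1+1/2}$.

**Step 2: linking.** Let $p\in\mathcal M$ and $0<r<\tau$. The open normal disc of radius $r$ at $p$ meets $\mathcal M$ only at $p$, and does so transversally. We claim that its boundary sphere $\Sigma$ meets $\Omega'$.

Suppose not. The diffeomorphism $F_{\sigma,S}$ maps $\Omega'$ to a ball. So the inclusion of $\mathcal M$ is smoothly homotopic, within $\Omega'\subset\mathbb R^d\setminus\Sigma$, to a constant map that misses the disc. The disc is a closed submanifold of $\mathbb R^d\setminus\Sigma$ of complementary dimension. The mod 2 intersection number with it is therefore a homotopy invariant (Guillemin and Pollack, 1974, §2.4). It equals 1 for the inclusion and 0 for the constant map, a contradiction.

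By (3), $\Omega_{\sigma,R}\supset\Omega'+\mathbb B(\sigma/2)$. For $r\in[\tau/4,\tau/2]$, it thus covers a part of $\Sigma$ of $(d-m-1)$-volume at least $c\,\sigma^{d-m-1}$. Normal coordinates have Jacobian at least $2^{-m}$ on this range. Integrating over $p$ and $r$ proves (a).

**Step 3: the posterior near the manifold.** Fix $\tau'<\tau$. We claim that, uniformly on $\{\rho\le\tau'\}$ as $s\to0$,
$$\operatorname{tr}\nabla\hat a_s(x)\le\frac{\mathbb E|a-p|^2}{s^2}\le\frac m{1-\rho/\tau}+o(1).\tag{10}$$
The first inequality is the covariance formula. For the second, by compactness it suffices to consider sequences $s_i\to0$ and $x_i\to x$. Write $\mathcal M$ near $p_i$ as a graph over its tangent space, and rescale by $s_i$. The lower bound in (9) supplies Gaussian domination and makes the rest of $\mathcal M$ negligible.

The law of $(a-p_i)/s_i$ therefore converges, with its second moment, to a centered Gaussian on $T_p\mathcal M$. Its precision is $I-\rho\,\mathrm{II}_v$, where $\mathrm{II}_v$ is the second fundamental form in direction $v$. By (9), this precision is at least $(1-\rho/\tau)I$, which proves (10). In particular, $\hat a_s(x)=p+O(s)$.

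**Step 4: volume balance.** Let $\omega(r)=(1-r/\tau)^m$, and let $\bar g$ be the $\omega$-weighted mean of $g$ on $[0,\tau']$. Define
$$f(r)=\frac1{r\,\omega(r)}\int_0^r(g-\bar g)\,\omega\quad(r\le\tau'),\qquad f(r)=0\quad(r\ge\tau').$$
This function is Lipschitz, and it is nonnegative because $g$ is nonincreasing. On $(0,\tau')$ it satisfies
$$rf'+\Big(m+1-\frac m{1-r/\tau}\Big)f=g-\bar g.\tag{11}$$
Put $I(\sigma)=\sigma^{m+1-d}\int_{\Omega_{\sigma,R}}f(\rho)\,dx\ge0$. The sets $\Omega_{\sigma,R}$ are transported by (1), so for almost every $\sigma$,
$$\sigma I'(\sigma)=\sigma^{m+1-d}\int_{\Omega_{\sigma,R}}\Big[f'(\rho)\langle v,x-\hat a_\sigma(x)\rangle+\big(m+1-\operatorname{tr}\nabla\hat a_\sigma(x)\big)f(\rho)\Big]dx.$$
Where $\rho<\tau'$, (10) and (11) show that the integrand is at least $g(\rho)-\bar g-o(1)$. Where $\rho>\tau'$, it equals $0\ge g(\rho)-\bar g$. Hence
$$\sigma I'(\sigma)\ge\sigma^{m+1-d}\,|\Omega_{\sigma,R}|\,\big(\mathbb E_{P_{\sigma,R}}g(\rho)-\bar g-o(1)\big).$$
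Suppose that $\liminf\mathbb E_{P_{\sigma,R}}g(\rho)>\bar g$. Then (a) gives $\sigma I'(\sigma)\ge c'>0$ for small $\sigma$. This forces $I(\sigma)\to-\infty$ as $\sigma\to0$, which is impossible. Letting $\tau'\to\tau$ proves (b).

**Step 5: the sphere.** Write $x=(x',x'')\in\mathbb R^{m+1}\times\mathbb R^{d-m-1}$, where the first factor contains the sphere. Its radius is $\tau$. Then $F_{\sigma,S}(x)=(F'(x'),Sx''/\sigma)$, where $F'$ is the radial probability flow in $\mathbb R^{m+1}$.

If $|x'|<\tau$, the ball of radius $|x'|$ in $\mathbb R^{m+1}$ has vanishing mass at level $\sigma$. Its image under $F'$ has the same mass at level $S$, so $F'(x')\to0$. The fiber of $\Omega_{\sigma,R}$ over $x'$ is thus a ball of radius $(R+o(1))\sigma$.

All fibers have radius at most $R\sigma$, and by Proposition 3.2 they are empty for $|x'|>\tau+R\sigma$. So $P_{\sigma,R}$ converges to the uniform law on the $(m+1)$-ball of radius $\tau$. Under that law, $\rho/\tau$ has density $(m+1)(1-r)^m$. This proves (c). ∎

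## C. Proof of Theorem 6.1

Constants in this appendix may depend on $\mu$ and $D$. For nonempty $B\subset K$, let $c_B\in\operatorname{conv}B$ and $r_B$ be the center and radius of the smallest ball containing $B$. Let $\operatorname{Vor}(B)=\{y:B\subset\Pi(y)\}$, which is a convex polyhedron.

We use the bound of Hoffman (1952): the distance to the solution set of a fixed feasible linear system is at most a constant times the largest constraint violation.

**Lemma C.1 (Polyhedral structure).** Every orbit of (2) consists of at most $2^n$ segments. A segment that starts at $y$, with $A=\Pi(y)$, has driver $c_A$. In its interior the nearest set is a fixed $B\subset A$ that has the same smallest ball as $A$ and lies on its boundary. Moreover, the map
$$Z(x,u)=u\,\Phi_{\log(1/u)}(x),\qquad Z(x,0)=V(x),$$
is continuous on $\mathbb R^d\times[0,1]$ and piecewise affine with finitely many pieces.

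*Proof.* The description of orbits is classical, and we recall the argument. Let $c$ be the projection of $y$ on $\operatorname{conv}A$. Then $\langle y-c,a-c\rangle\le0$ on $A$, with equality on a set $B$ such that $c\in\operatorname{conv}B$. For $y_t=c+e^t(y-c)$ and $a\in K$,
$$|y_t-a|^2=e^{2t}|y-c|^2+|c-a|^2-2e^t\langle y-c,a-c\rangle.$$
At $t=0$ this shows that $B$ is the set of points of $A$ farthest from $c$. Hence $c=c_A=c_B$.

The identity also shows that $\Pi(y_t)=B$ for small $t>0$. So $y_t$ solves (2) until some $b\notin B$ becomes nearest. Such a point has $\langle y-c,b-c\rangle>0$, and hence $|c-b|>r_B$. The enclosing radius thus increases strictly from one segment to the next, which bounds the number of segments.

For $u>0$, we have $Z(x,u)=z$ exactly when there are $l\le2^n$ sets $B_i$ and numbers $1=u_0\ge\dots\ge u_l=u$ such that
$$z_0=x,\qquad z_i=z_{i-1}-(u_{i-1}-u_i)c_{B_i},\qquad z_l=z,\qquad \frac{z_{i-1}}{u_{i-1}},\ \frac{z_i}{u_i}\in\operatorname{Vor}(B_i).$$
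Sufficiency follows from convexity of $\operatorname{Vor}(B_i)$ and uniqueness for (2). After clearing denominators, all these constraints are linear. The map $Z$ is Lipschitz by Proposition 3.2 and its proof. Projecting and taking closures shows that its graph is a finite union of polyhedra. ∎

In particular, $\mathcal C=\{V=0\}$ is a finite union of polytopes. To keep $R$ fixed, we need a tracking error that is $o(s)$ uniformly in $\sigma$.

**Lemma C.2 (Uniform tracking).** Let $\sigma\le s$ with $s$ small enough. If one of $F_{\sigma,s}(x)$ and $\Phi_{\log(s/\sigma)}(x)$ lies in $\mathbb B(2D)$, then they differ by at most $Cs^{9/8}$.

*Proof.* We first treat one unit of time. For $x\in\mathbb B(2D)$ and $t\in[0,1]$, put
$$x_t=F_{s,se^t}(x),\qquad y_t=\Phi_t(x),\qquad w_t=x_t-y_t.$$
Both curves are bounded. Write $\hat a$ and $\xi$ for their drivers, so that $\hat a-\xi=w-\dot w$. Since $\ell_s\le L_0:=\max_{a\in K}\log(1/\mu(\{a\}))$, (6) gives $|w_t|\le Cs$.

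*Velocities.* Let $\Psi_s=\rho^2/2+s^2\ell_s$. Direct differentiation gives
$$\nabla\Psi_s(x)=x-\hat a_s(x),\qquad s\,\partial_s\Psi_s=2s^2\,\mathrm{KL}(\text{posterior}\,\|\,\mu)\in[0,2s^2L_0].$$
Hence $\int_0^1|\dot x|^2=\frac12\rho(x_1)^2-\frac12\rho(x)^2+O(s^2)$. By Lemma C.1, the same identity holds exactly for $y$. So $\int_0^1(|\dot x|^2-|\dot y|^2)=O(s)$.

On each segment of $y$ we have $\ddot y=\dot y$. Integrating by parts on these at most $2^n$ segments gives $\int_0^1\langle\dot y,\dot w\rangle=O(s)$. Consequently $\int_0^1|\dot w|^2=O(s)$, and
$$\int_0^1|\hat a-\xi|\,dt\le Cs^{1/2}.\tag{12}$$

*Positions.* Let $A=\{a\in K:|x_t-a|^2\le\rho(x_t)^2+s^{7/4}\}$. The point $x_t$ violates the linear inequalities defining $\operatorname{Vor}(A)$ by at most $s^{7/4}$. On a bounded set, an infeasible system has violation bounded away from zero. So $\operatorname{Vor}(A)$ is nonempty for small $s$, and Hoffman's bound gives $x'\in\operatorname{Vor}(A)$ with $|x'-x_t|\le Cs^{7/4}$.

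The posterior mass outside $A$ is at most $Ce^{-cs^{-1/4}}$. So there is $a'\in\operatorname{conv}A\subset\partial\phi(x')$ with $|\hat a-a'|\le Cs^3$. Monotonicity gives $\langle a'-\xi,x'-y_t\rangle\ge0$, and therefore
$$\frac d{dt}\big(e^{-2t}|w_t|^2\big)=-2e^{-2t}\langle\hat a-\xi,w_t\rangle\le Cs^{7/4}|\hat a-\xi|+Cs^3.$$
By (12), $|w_t|\le Cs^{9/8}$ on $[0,1]$.

*Long times.* Cut $[\sigma,s]$ at the levels $s_j=se^{-j}$. By Proposition 3.2, the trajectory that ends in $\mathbb B(2D)$ lies there throughout. Apply the unit-time estimate along this trajectory, and propagate each error to level $s$ with the other flow. The total error is at most $\sum_j(s/s_j)\,Cs_j^{9/8}\le C's^{9/8}$. ∎

**Lemma C.3 (Polyhedral families).** For $0<R_1<R_2$ there are sets $W_\sigma$, defined for small $\sigma$, such that
$$\Omega_{\sigma,R_1}\subset W_\sigma\subset\Omega_{\sigma,R_2},\qquad\Phi_t^{-1}(W_\sigma)=W_{e^{-t}\sigma},\qquad\sup_{W_\sigma}|V|=O(\sigma).$$
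For some $k\in\{0,\dots,d\}$, called the exponent, $|W_\sigma|=\sum_{l=0}^kb_l\sigma^{d-l}$ with $b_k>0$. Moreover, $\operatorname{Unif}(W_\sigma)$ converges weakly to a mixture of uniform laws on $k$-simplices in $\mathcal C$.

*Proof.* Let $\eta=(R_2-R_1)/3$. Fix $s$ small enough for Lemma C.2, with $Cs^{1/8}\le\eta$ and $R_2s\le D$. By (3), there is a finite union $Q$ of closed cubes with $\Omega_{s,R_1+\eta}\subset Q\subset\Omega_{s,R_1+2\eta}$. Put $W_\sigma=\Phi_{\log(s/\sigma)}^{-1}(Q)$. The displayed properties follow from Lemma C.2, (3) and $V\circ\Phi_t=e^tV$.

By Lemma C.1, the set $\{(x,u):Z(x,u)\in uQ\}$ is a finite union of polytopes. Its slice at height $u>0$ is $W_{us}$, and its slice at $0$ is $\mathcal C$. Triangulate it. For small $u$, only the $(d+1)$-simplices that touch height $0$ contribute volume.

Suppose that such a simplex has $j+1$ vertices at height $0$. On its slice at $u$, the remaining barycentric coordinates range over a $(d-j)$-simplex scaled by $u$. Given these, the bottom coordinates range over a $j$-simplex scaled by $1-O(u)$. The slice volume is therefore a polynomial of degree at most $d$ whose lowest term is $cu^{d-j}$. The uniform law on the slice converges to the uniform law on the bottom face. Sum over the simplices, and let $k$ be the largest $j$. ∎

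**Proof of Theorem 6.1.** Let $k(R)$ be the largest exponent of a family with $R_2<R$. This function is nondecreasing and takes values in $\{0,\dots,d\}$, so it is locally constant outside a finite set.

On an open interval where it equals $k$, every family has exponent $k$. There the limit inferior $v^-(R)$ and the limit superior $v^+(R)$ of $\sigma^{k-d}|\Omega_{\sigma,R}|$ are finite, positive and nondecreasing. Lemma C.3 gives $v^+(R_1)\le v^-(R_2)$ for $R_1<R_2$.

Call $R$ regular if it lies in such an interval and $v^-$ is continuous at $R$. Only countably many radii are not regular. At a regular radius $v^+(R)=v^-(R)$, which is (a). For a family between $R$ and $R+\eta$,
$$\limsup_{\sigma\to0}\|P_{\sigma,R}-\operatorname{Unif}(W_\sigma)\|_{TV}\le1-\frac{v^-(R)}{v^-(R+\eta)}.\tag{13}$$
The right side tends to $0$ with $\eta$. So $P_{\sigma,R}$ converges weakly, and its limit is a total variation limit of the mixtures in Lemma C.3. This proves (b).

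For (c), fix a small $s$. By Lemma C.2, the sets $F_{\sigma,s}(\mathcal C)$ are bounded uniformly in $\sigma$. Together with (3), this gives $\mathcal C+\mathbb B(\sigma)\subset\Omega_{\sigma,R}$ for large $R$ and all $\sigma\le s$.

Conversely, Hoffman's bound on each affine piece of $V$ gives $\operatorname{dist}(x,\mathcal C)\le C|V(x)|$ on bounded sets. So Lemma C.3 gives $\Omega_{\sigma,R}\subset\mathcal C+\mathbb B(C_R\sigma)$. Let $k=\dim\mathcal C$. Lebesgue measure on either tube, divided by $\sigma^{d-k}$, converges to a positive multiple of $\mathrm{vol}_k$ on $\mathcal C$. Both multiples equal 1 when $k=d$. This proves (c). ∎

## D. Proof of Theorem 6.3

Rescale so that $\delta^2=2$. Since $P_R$ lives on $\operatorname{conv}K$, the claim is trivial for $\kappa>1/8$. Assume $\kappa\le1/8$ and put $q=\min(n,\lfloor1/(2\kappa)\rfloor)$, with $q=n$ if $\kappa=0$. Then
$$q\kappa\le\tfrac12,\qquad \tfrac1q\le\tfrac1n+\tfrac52\kappa.$$

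**Step 1: small subsets have empty balls.** Write $|a_i-a_j|^2=2(1-G_{ij})$. The matrix $G$ has unit diagonal, and its other entries lie in $[0,\kappa]$. If $\sum\gamma_i=0$ and $\sum\lambda_i=1$, then
$$\Big|\sum\gamma_ia_i\Big|^2=\gamma^\top G\gamma,\qquad\Big|\sum\lambda_ia_i-a_j\Big|^2=1+\lambda^\top G\lambda-2(G\lambda)_j.$$
Let $\#B\le q$. The submatrix $G_B$ satisfies $G_B\succeq I/2$, so $B$ is affinely independent. The map $v\mapsto\mathbf 1-(G_B-I)v$ preserves $[\frac12,1]^B$, so $G_Bv=\mathbf 1$ has a solution $v$ in that cube.

For $\lambda=v/\sum v_i$, the numbers $(G\lambda)_j$ with $j\in B$ share a value of at least $1/q$. Outside $B$ they are at most $\kappa\le1/(2q)$. Hence
$$c_B=\sum\lambda_ia_i,\qquad|c_B-a|=r_B\ \ (a\in B),\qquad|c_B-b|^2\ge r_B^2+1/q\ \ (b\notin B).\tag{14}$$

**Step 2: preimages are simplices.** We claim that if $\Pi(y)=B$, $\#B\le q$ and $u=e^{-t}$, then
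$$\Phi_t^{-1}(y)=uy+(1-u)\operatorname{conv}B.\tag{15}$$
Follow an orbit that ends at $y$ backwards. Its last segment has nearest set $B'\subset B$. At the start of that segment, the nearest set has the same smallest ball as $B'$, so it equals $B'$ by (14). By induction, the nearest sets increase along the orbit. All drivers thus lie in $\operatorname{conv}B$, which gives the inclusion $\subset$.

Conversely, let $x\in uy+(1-u)\operatorname{conv}B$. Run the distance flow of the data set $B$ from $x$ for time $t$, and let $y'$ be its endpoint. The inclusion just proved, applied to that data set, gives $x\in uy'+(1-u)\operatorname{conv}\Pi_B(y')$, where $\Pi_B$ denotes nearest points in $B$. Since $\operatorname{conv}\Pi_B$ is monotone, only one point $y'$ has this property. So $y'=y$.

A segment of this orbit with nearest set $B'$ lies between $c_{B'}$ and its own later endpoint. Both points belong to $\operatorname{Vor}(B')$, computed in $K$, by (14) and backward induction. By convexity the whole segment does too. So the orbit also solves (2) for $K$, which proves (15).

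**Step 3: the binomial law.** Put $n_u(x)=\#\Pi(\Phi_{\log(1/u)}(x))$, and let $W_\sigma$ be a polyhedral family with exponent $k$. If $\#B=j+1\le q$, then $\{\Pi=B\}$ lies in an affine space of dimension $d-j$ orthogonal to $\operatorname{conv}B$. By (15), for $j<q$,
$$|\{x\in W_{u\sigma}:n_u(x)=j+1\}|=u^{d-j}(1-u)^j\alpha_j(\sigma),\tag{16}$$
where
$$\alpha_j(\sigma)=\sum_{\#B=j+1}\mathrm{vol}_j(\operatorname{conv}B)\,\mathrm{vol}_{d-j}(W_\sigma\cap\{\Pi=B\}).$$

A nearest set with more than $q$ points has affine dimension at least $q$. Otherwise it would lie in the affine hull of $q$ of its points, and hence on their circumsphere, contrary to (14). The points of $W_{u\sigma}$ with $n_u>q$ therefore lie within $O(1-u)$ of a bounded polyhedral set of codimension at least $q$. For fixed $\sigma$, their volume is $O((1-u)^q)$ as $u\to1$.

Sum (16) over $j$, divide by $u^d$ and put $\zeta=(1-u)/u$. This gives
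$$\sum_{l\le k}b_l\sigma^{d-l}(1+\zeta)^l=\sum_{j<q}\alpha_j(\sigma)\zeta^j+O(\zeta^q).$$
Comparing coefficients yields $\alpha_j(\sigma)=\sum_l\binom ljb_l\sigma^{d-l}$. Insert this in (16) and let $\sigma\to0$. By (13), for regular $R$ and $k=k(R)$,
$$\lim_{\sigma\to0}P_{\sigma,R}(n_u=j+1)=\binom kj(1-u)^ju^{k-j}\qquad(j<q).\tag{17}$$

**Step 4: $k(R)\ge q-1$.** Fix $B$ with $\#B=q$, and let $c=c_B$ and $v$ be as in Step 1. Choose $\theta=\sum_B\gamma_ia_i$, with $\sum\gamma_i=0$, such that $\langle\theta,a_i-a_j\rangle=\log(v_i/v_j)$ on $B$. Then
$$|\theta|^2=\sum\gamma_i\log v_i\le|\gamma|\sqrt q\log2,\qquad|\gamma|\le\sqrt2\,|\theta|,$$
so $|\theta|\le\sqrt n$.

At $c_s=c+s^2\theta$, the posterior weights are proportional to $\exp(\langle\theta,a\rangle-|c-a|^2/2s^2)$. On $B$ they are proportional to $v$, and so have mean $c$. By (14),
$$|\hat a_s(c_s)-c|\le\sqrt2\,n\exp\big(\sqrt{2n}-1/(2ns^2)\big).$$
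Let $x_s=F_{\sigma,s}(c)$, where $\sigma\le s_0:=1/(4n)$. Then $|x_\sigma-c_\sigma|/\sigma=\sigma|\theta|$, and monotonicity of $\hat a_s$ gives
$$\frac d{ds}\frac{|x_s-c_s|}s\le|\theta|+\frac{|\hat a_s(c_s)-c|}{s^2}.$$
Since $\int_0^{s_0}s^{-2}e^{-1/(2ns^2)}ds\le e^{-8n}/4$, we obtain
$$|x_{s_0}-c|/s_0\le2s_0\sqrt n+n\,e^{\sqrt{2n}-8n}\le\tfrac12.$$

The point $c$ is critical, so $V(c)=0$. At the level $s_0$, Theorem 4.1 applies with
$$\Delta\le2+\sqrt{2(1+\log n)\log(4\sqrt2\,n)}\le4+2\log n\le R-1.$$
Thus $c\in\Omega_{s_0,R-1}$. By (3), $x_{s_0}\in\Omega_{s_0,R-1/2}$, that is, $c\in\Omega_{\sigma,R-1/2}$ for all $\sigma\le s_0$.

Take a polyhedral family between $R-\frac12$ and $R-\frac14$. For small $\sigma$ we have $c\in W_{2\sigma}$, so (15) gives $\frac12c+\frac12\operatorname{conv}B\subset W_\sigma$. By (3), $\Omega_{\sigma,R}$ contains the $\sigma/4$-neighborhood of this fixed $(q-1)$-simplex. Hence $k(R)\ge q-1$.

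**Step 5: averaging the drivers.** In the interior of a segment with nearest set $A$, the driver $\xi=\sum\lambda_ia_i$ is a convex combination of points at distance $r_A$ from it. So $\sum_i\lambda_i|a_i-b|^2=|\xi-b|^2+r_A^2$ for every $b$. Averaging over $b\in K$ gives
$$2(1-1/n)\ge|\xi-\bar a|^2+\operatorname{Var}(K)+r_A^2,$$
where $\operatorname{Var}$ is the variance of the uniform law. We have $r_A^2\ge\operatorname{Var}(A)\ge1-\kappa-1/\#A$ and $\operatorname{Var}(K)\ge1-\kappa-1/n$. Therefore $|\xi-\bar a|^2\le2\kappa+1/\#A$.

Write (4) in the variable $u=e^{-t}$, and apply Cauchy–Schwarz with $\int_0^1(1-u)^{-1/2}du=2$. This gives
$$|x-V(x)-\bar a|^2\le2\int_0^1\sqrt{1-u}\,\Big(2\kappa+\frac1{n_u(x)}\Big)du.$$
If $Y\sim\operatorname{Bin}(k,1-u)$, then $\mathbb E\frac1{1+Y}\le\frac1{(k+1)(1-u)}$. By (17) and Step 4,
$$\limsup_{\sigma\to0}\mathbb E_{P_{\sigma,R}}\frac1{n_u}\le\frac1{q(1-u)}+\frac1q.$$
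Finally, $V=O(\sigma)$ on $\Omega_{\sigma,R}$ by Lemma C.3. Weak convergence and the reverse Fatou lemma give
$$\mathbb E_{P_R}|X-\bar a|^2\le\frac83\kappa+\frac{16}{3q}\le16\kappa+\frac{16}{3n}\le\Big(8\kappa+\frac3n\Big)\delta^2.\qquad∎$$
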